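# Scale without an edge: an exact threshold for calibrating a bounded tail by the known width of its noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent severity $S$ has a continuous density, supported in $[0,\bar s)$, that behaves like $Ls^\alpha$ at $0$. Each unit gives one reading $Y=\ell(S)+w(S)V$. The independent jitter $V$ has a known density $v^\beta(1-v)^\gamma h(v)$ on $[0,1]$, with $\beta,\gamma\ge0$ and $h$ positive and analytic. The width $w$ is known, positive and $C^1$, with $w'>0$. The edge $\ell$ is an unknown $C^1$ function with slope between constants $0<c_-<c_+$. Qi (2026) showed that the scale $L$ and the exceedance $p_\tau=\mathbb P(S\le\tau)$ need an anchor, and proposed one that includes knowledge of $\ell$. We determine when that knowledge can be dropped. Over this class, the law of $Y$ identifies $(L,p_\tau)$ if and only if $c_+\bar s\le w(0)$, and it then identifies the whole latent law. Beyond the threshold, $L$ remains identifiable exactly for the shapes $\alpha\le\beta-\gamma$. The exceedance is lost there for every shape: at all small $\tau$, and at every $\tau\in(0,\bar s)$ if $w$ is affine.

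## 1 Introduction

### 1.1 A width that grows with the signal

A detector reports a severity $s\ge0$ as a random point of an interval $[\ell(s),\ell(s)+w(s)]$, and only the marginal law $Q$ of the reports is observed. Qi (2026) asked what $Q$ reveals about a latent tail $f(s)\sim Ls^\alpha$. The shape $\alpha$ is identifiable. The *rate*, meaning the scale $L$ and the exceedance $p_\tau$, is not, because a dilation of the severity can be offset by a change in the slope of $\ell$.

To restore the rate, Qi introduced Anchor C. It supposes that the jitter law, the width $w$ and the edge $\ell$ are all known, and it adds an injectivity clause. The edge is the detector's systematic response, so knowing it amounts to having calibrated the bias at every severity.

Qi's confounding pair has constant width. A width that grows in a known way cannot be matched by a simple dilation, and so it might serve as a ruler. We ask how far the anchored result can be improved by deleting the edge from the anchor.

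### 1.2 Model and results

We keep the jitter law and an increasing width known. The edge ranges over all $C^1$ functions with slope in $[c_-,c_+]$, and the severity stays below $\bar s$. The jitter density is a positive analytic function times powers of order $\beta$ and $\gamma$ at its lower and upper ends. Section 3 gives the exact class.

The answer compares $c_+\bar s$, the longest distance the edge can travel, with $w(0)$, the smallest width. If $c_+\bar s\le w(0)$, then $Q$ determines the latent law (Theorem 4.2). If $c_+\bar s>w(0)$, by however little, the two parts of the rate separate. The scale is identifiable precisely when $\alpha\le\beta-\gamma$ (Theorem 4.3). The exceedance is not identifiable at small thresholds, nor at any threshold when $w$ is affine (Theorem 4.4).

### 1.3 Mechanism and the threshold

Each severity leaves two singularities in $Q$, one at each end of its interval. Their distance is $w(s)$, which determines $s$. When $c_+\bar s\le w(0)$, every lower end lies below every upper end, and the two families can be separated and paired. Otherwise the lower ends of large severities can fall among the upper ends of small ones. A change in one family can then cancel a change in the other.

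The scale depends only on the first lower end and the first upper end. The latter has order $\alpha+\gamma+1$, and lower ends can imitate it only if this order exceeds $\beta+1$.

### 1.4 Contributions

- **Uniqueness for ordered intervals around a common point** (Proposition 4.1). For the jitters above, this needs no knowledge of either the edge or the width.
- **A recovery formula for $L$** when $\alpha\le\beta-\gamma$, valid at any signal range (Theorem 4.3).
- **Exact confounding pairs beyond the threshold**, for every jitter and width in the class (Section 5). They show that neither inequality can be relaxed.

### 1.5 Positioning and outline

In Qi (2026) a resolution floor that is large relative to the signal is the source of difficulty. Here it is the condition for identification. The closest uniqueness theorem we know, due to Bruni and Koch (1985), concerns Gaussian mixtures and has no such threshold.

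Section 2 treats uniform jitter. Sections 3–5 give the model, the results and the confounding pairs, and Sections 6–7 discuss earlier work and scope. The Supplementary Material contains the remaining proofs.

## 2 A motivating case

Let $V$ be uniform on $[0,1]$, and write $u=\ell+w$. The observed density is $q=M_1-M_2$, where
$$M_1(y)=\int_{\ell(s)<y}\frac{f(s)}{w(s)}\,ds,\qquad M_2(y)=\int_{u(s)<y}\frac{f(s)}{w(s)}\,ds .$$
Note that $M_1(\ell(s))=M_2(u(s))$.

Suppose $f>0$ inside its support, an interval containing $\tau$. If all lower ends precede all upper ends, then $q$ rises, stays flat and falls. Its horizontal chords are the intervals $[\ell(s),u(s)]$. Hence $p_\tau$ is the part of the area under $q$ that lies below the chord of length $w(\tau)$. The edge is not needed to find it.

If the two ranges overlap, we may add one small function, supported in the overlap, to both $M_1$ and $M_2$. This changes the intervals and leaves $q$ fixed.

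For other jitters, moving an interval changes the density throughout its interior. Both arguments must then control these nonlocal effects.

## 3 Setup and the model class

### 3.1 The kernel and the latent tail

Fix class constants $0<c_-<c_+<\infty$ and $0<\tau<\bar s<\infty$. Also fix a jitter law and a width as follows.

**Assumption 3.1 (Jitter).** The variable $V$ has density $\rho(v)=v^\beta(1-v)^\gamma h(v)$ on $[0,1]$. Here $\beta,\gamma\ge0$, and $h$ is positive and real-analytic on a neighbourhood of $[0,1]$.

**Assumption 3.2 (Width).** The function $w\in C^1[0,\bar s]$ satisfies $w(0)>0$ and $w'>0$.

**Definition 3.3 (The class).** A member of $\mathcal N$ is a pair $(F,\ell)$ with two properties.

- **(E)** $\ell\in C^1[0,\bar s]$, $\ell(0)\ge0$ and $c_-\le\ell'\le c_+$.
- **(T)** $F$ is a probability law with compact support in $[0,\bar s)$. It has a density $f$ that is continuous on $(0,\infty)$, and $f(s)\sim Ls^\alpha$ as $s\downarrow0$ for some $L>0$ and $\alpha\ge0$.

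Its observed law $Q$ is that of $\ell(S)+w(S)V$, with $S\sim F$ independent of $V$. We write $u=\ell+w$ and $p_\tau=F([0,\tau])$. The members of shape $\alpha$ form the subclass $\mathcal N_\alpha$. A functional is *identifiable* over a class if members with the same $Q$ give it the same value.

**Remark 3.4 (Relation to Qi's class).** Extend the kernel beyond $\bar s$ by translation. Each member then lies in the class $\mathcal M_{\rm reg}$ of Qi (2026), with a bias bound depending only on $\ell(0)$ and the fixed data. Axioms A1 and A5 follow from (T) and (E). Axioms A2–A4 follow from boundedness and $w(0)>0$. Axiom A6 holds with $c_K(s)=h(0)w(s)^{-\beta-1}/(\beta+1)$, and the growing width gives non-additivity. In particular, $\alpha$ is identifiable over $\mathcal N$ (Qi, 2026, Thm. 4.2).

### 3.2 Chains

For $P=(l,u)$ with $l<u$, put
$$k(y;P)=\frac1{u-l}\,\rho\Big(\frac{y-l}{u-l}\Big).$$

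**Definition 3.5.** A *chain* is a map $P(t)=(l(t),u(t))$ on $(0,1)$, with both coordinates bounded and nondecreasing and $\inf(u-l)>0$. Its mixture density is $q=\int_0^1k(\cdot\,;P(t))\,dt$. A point $y_0$ *separates* the chain if $\sup l<y_0<\inf u$.

A member of $\mathcal N$ gives the chain $(\ell,u)\circ F^{-1}$, whose mixture is $Q$.

## 4 Main results

Assumptions 3.1 and 3.2 are in force throughout.

**Proposition 4.1 (Separated chains).** Two chains that are separated by a common point and have the same mixture coincide almost everywhere.

The proof is in Section S2.

**Theorem 4.2 (Identification without the edge).** If $c_+\bar s\le w(0)$, then over $\mathcal N$ the observed law determines $F$ and the restriction of $\ell$ to $\operatorname{supp}F$.

*Proof.* Two members with the same $Q$ share $\ell(0)=\inf\operatorname{supp}Q$. For each,
$$\ell(\max\operatorname{supp}F)<\ell(0)+c_+\bar s\le\ell(0)+w(0)=u(0).$$
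A point just below $u(0)$ therefore separates both chains, so they coincide. Now $F^{-1}(t)=w^{-1}(u(t)-l(t))$ determines $F$. The relation $\ell(F^{-1}(t))=l(t)$ and continuity determine $\ell$ on the support. ∎

**Theorem 4.3 (The scale beyond the threshold).** Let $c_+\bar s>w(0)$ and $\alpha\ge0$. Then $L$ is identifiable over $\mathcal N_\alpha$ if and only if $\alpha\le\beta-\gamma$.

For $\alpha\le\beta-\gamma$, Section S3 recovers from $Q$ the two numbers $\Lambda_1=L\,\ell'(0)^{-\alpha-1}$ and $\Lambda_2=L\,u'(0)^{-\alpha-1}$. Since $u'-\ell'=w'$,
$$L=\left(\frac{w'(0)}{\Lambda_2^{-1/(\alpha+1)}-\Lambda_1^{-1/(\alpha+1)}}\right)^{\alpha+1}. \tag{1}$$
The converse is proved in Section 5.1.

**Theorem 4.4 (The exceedance beyond the threshold).** Let $c_+\bar s>w(0)$ and $\alpha\ge0$. Suppose that either

1. $w(\tau)<c_+(\bar s-\tau)$, which holds for all small $\tau$, or
2. $w$ is affine.

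Then two members of $\mathcal N_\alpha$ have the same observed law and the same $L$, but different $p_\tau$.

### 4.1 The dichotomy

**Corollary 4.5.**
$$\boxed{\ (L,p_\tau)\text{ is identifiable over }\mathcal N\iff c_+\bar s\le w(0).\ }$$
If $w$ is affine, the following table is a complete classification over each $\mathcal N_\alpha$, for every $\tau\in(0,\bar s)$.

| Regime | $L$ | $p_\tau$ |
|---|---|---|
| $c_+\bar s\le w(0)$ | identifiable | identifiable |
| $c_+\bar s>w(0)$ and $\alpha\le\beta-\gamma$ | identifiable | not identifiable |
| $c_+\bar s>w(0)$ and $\alpha>\beta-\gamma$ | not identifiable | not identifiable |

*Proof.* Combine the three theorems. For the failure over $\mathcal N$, take $\alpha$ large in Theorem 4.3. ∎

The table covers the jitter and width of Qi's corner witness (2026, Sect. S12), where $w$ is affine, $h$ is constant and $\gamma=0$. In each negative entry the two members generate the same sampling law, so no estimator is consistent at both.

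## 5 The confounding pairs

### 5.1 The exchange pair

The first construction cancels upper ends against lower ends. It needs no special algebraic form of the jitter, the width or the starting member.

**Proposition 5.1.** Let $\alpha>\beta-\gamma$, and let $(F^0,\ell^0)\in\mathcal N_\alpha$ satisfy $c_-<(\ell^0)'<c_+$. Suppose that, for some $s_1$,
$$f^0>0\text{ on }(0,s_1],\qquad \ell^0(s_1)>\ell^0(0)+w(0).$$
Then two members of $\mathcal N_\alpha$ have the same observed law and different $L$. Their edges can be taken arbitrarily $C^1$-close to $\ell^0$, and their densities arbitrarily uniformly close to $f^0$.

The proof occupies Sections S4–S6.

*Proof of the negative half of Theorem 4.3.* Choose $c\in(c_-,c_+)$ and $s_1<\bar s$ with $cs_1>w(0)$. Apply the proposition to $\ell^0(s)=cs$ and any density of shape $\alpha$ that satisfies (T) and is positive on $(0,s_1]$. ∎

*Proof of Theorem 4.4, case 1.* Choose $c\in(c_-,c_+)$ with $w(\tau)<c(\bar s-\tau)$. Apply Proposition 5.1 on $[\tau,\bar s]$ in place of $[0,\bar s]$, with starting edge $cs$ and any shape larger than $\beta$.

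We obtain severities $S,\tilde S\in[\tau,\bar s)$ with continuous densities, and edges $\ell,\tilde\ell$ that are $C^1$-close to $cs$. Their readings have the same law. Since their scales differ, their distribution functions differ throughout some interval $(\tau,\tau+\delta)$.

For $\kappa<1$ close to $1$, put $\phi(s)=w^{-1}(\kappa w(s))$ on $[\tau,\bar s]$. Then
$$\kappa\big(\ell(S)+w(S)V\big)=\kappa\ell(S)+w(\phi(S))V .$$
Thus $\phi(S)$ and $\phi(\tilde S)$, read through the edges $\kappa\ell\circ\phi^{-1}$ and $\kappa\tilde\ell\circ\phi^{-1}$, give the same observed law. They put different masses on $[0,\tau]$, because $\phi^{-1}(\tau)\in(\tau,\tau+\delta)$.

The new edges are still $C^1$-close to $cs$. They therefore extend to edges that satisfy (E) and equal $cs$ on $[0,\tau/2]$. Finally, average each latent law with one common law on $[0,\tau/2]$ that satisfies (T) with shape $\alpha$. ∎

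### 5.2 The commuting pair

For affine widths there is an explicit pair, in which signal and noise trade places.

*Proof of Theorem 4.4, case 2.* Choose $c\in(c_-,c_+)$ with $c\bar s>w(0)$, and put $A_v(s)=s+v\,w(s)/c$. These maps commute, since
$$A_vA_{\tilde v}(s)=s+\frac{w(s)}c\Big(v+\tilde v+\frac{w'}{c}\,v\tilde v\Big).$$
As $A_1(0)<\bar s$, we can choose $0<r_1<r_2$ with $r_1<\tau<A_1(r_2)<\bar s$. Let $R$ have a continuous density that is positive exactly on $(r_1,r_2)$. Let $V,\tilde V$ be independent jitters, independent of $R$. For small $\varepsilon>0$ set
$$S=A_{\tilde V}(R),\quad \ell(s)=cs+\varepsilon w(s),\qquad\quad \tilde S=A_{V+\varepsilon}(R),\quad\tilde\ell(s)=cs .$$
Both severities have continuous densities and compact support in $[r_1,\bar s)$. Moreover,
$$\ell(S)+w(S)V=c\,A_{V+\varepsilon}A_{\tilde V}(R)=c\,A_{\tilde V}A_{V+\varepsilon}(R)=\tilde\ell(\tilde S)+w(\tilde S)\tilde V .$$
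On each side the jitter is independent of the severity, so the observed laws agree.

The support of $A_V(R)$ is $[r_1,A_1(r_2)]$, which contains $\tau$ in its interior. Hence
$$\mathbb P(S\le\tau)-\mathbb P(\tilde S\le\tau)\ \ge\ \mathbb P\big(\tau-\varepsilon w(0)/c<A_V(R)\le\tau\big)>0 .$$

It remains to attach a tail. Multiply the term $\varepsilon w$ in $\ell$ by a fixed smooth function that is $0$ on $[0,r_1/2]$ and $1$ on $[r_1,\bar s]$. For small $\varepsilon$ both edges satisfy (E). Average each latent law with a common law on $[0,r_1/2]$ that satisfies (T) with shape $\alpha$. ∎

This pair fits exactly when the signal range has room for one full copy of the noise.

## 6 Related work

### 6.1 Known kernels

Qi (2026) supplies the model, the estimands and the anchor. The coefficient $\Lambda_1$ appears in the near-edge expansion there for affine edges, and Qi's confounding pair preserves it. Hu, Schennach and Shiu (2017) use Volterra equations to prove injectivity for a given kernel with moving compact support. Delaigle and Meister (2008) let the error law vary between observations, but not with the latent value. In our problem the kernel contains an unknown function, so the equations are nonlinear.

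### 6.2 Unknown kernels and location–scale mixtures

An unknown error mechanism is usually learned from an instrument (Hu and Schennach, 2008) or from replicates (Staudenmayer, Ruppert and Buonaccorsi, 2008). Butucea and Matias (2005) recover a constant noise level from single readings when the noise is smoother than the signal. Reading a detector's gain from signal-dependent noise is familiar from the photon transfer method (Janesick, 2007), which uses many readings at each exposure.

The closest antecedent of Proposition 4.1 is Bruni and Koch (1985). They prove uniqueness of the mixing law and of the mean and variance functions in continuous Gaussian mixtures, with extensions to certain other kernels. Ritov (2024) discusses the role of a bounded location in the Gaussian problem. Le, Bariletto, Rinaldo and Ho (2026) study obstructions to mixture identifiability that come from partial differential equations.

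### 6.3 Relation to the present paper

We know of no earlier statement of either threshold in Corollary 4.5. The uniform case of Proposition 4.1 is the classical layer-cake representation of a unimodal density. The general proofs use standard tools: Abel inversion (Gorenflo and Vessella, 1991), Lyapunov–Schmidt reduction and the rank theorem. The test function in Section S3 comes from the wavelet analysis of singularities (Holschneider and Tchamitchian, 1991).

## 7 Discussion and scope

**Remark 7.1 (Other anchors).** The width enters Theorem 4.2 only to label each interval with its severity. A known conditional mean does this equally well. Consider $Y=S+\sigma(S)(V-\mathbb EV)$, with $S$ and $\sigma$ bounded and both support ends nondecreasing in $s$. Suppose all conditional supports are known to contain one fixed open interval. Since $s=l+(u-l)\mathbb EV$, Proposition 4.1 then identifies the law of $S$, and $\sigma$ almost everywhere under that law, without replicates.

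**Remark 7.2 (Scope).** The known increasing width is itself side information, so the results are consistent with Qi's theorem that some anchor is needed. Qi's conjecture concerns families with a known edge and is not decided here. Qi's ratio witness is not of the form $\ell+wV$ and is not covered. No estimation rate is claimed.

One case remains open beyond the threshold: the identifiability of $p_\tau$ alone, when $w$ is not affine and $w(\tau)\ge c_+(\bar s-\tau)$.

# Supplementary Material

## S1 Edge preliminaries

Let $e_\nu(x)=x_+^{\nu-1}/\Gamma(\nu)$ for $\nu>0$, and define $e_\nu=e_{\nu+1}'$ as a distribution for $\nu\le0$. Write $I_\pm^\nu g=e_\nu(\pm\,\cdot)*g$. We use three standard facts (see Samko, Kilbas and Marichev, 1993).

- **(F1)** On distributions with support bounded below, $I_+^\nu I_+^{\nu'}=I_+^{\nu+\nu'}$ and $I_+^0$ is the identity. The restriction of $I_+^\nu g$ to $(-\infty,y)$ depends only on that of $g$. The mirror statements hold for $I_-^\nu$.
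- **(F2)** The kernel $e_\nu$ is smooth off $0$. Hence, if $g$ is bounded and supported in a fixed compact set near which the smooth function $\chi$ equals $1$, then $(1-\chi)I_\pm^\nu g$ is smooth. Each of its derivatives is locally bounded by $C\|g\|_\infty$.
- **(F3)** The Fourier transform of $e_\nu$ is $(i\xi)^{-\nu}$ on $\xi\ne0$. For $\chi\in C_c^\infty$, that of $\chi e_\nu$ is $O((1+|\xi|)^{-\nu})$.

Put $\|g\|_{(r)}=\int(1+|\xi|)^r|\hat g(\xi)|\,d\xi$. Multiplication by $\chi\in C_c^\infty$ is bounded in this norm. So (F3) gives, for $g$ supported in a fixed compact set,
$$\|\chi I_\pm^\nu g\|_{(r+\nu)}\le C\|g\|_{(r)}. \tag{S1}$$

**Lemma S1.1 (Abel reduction).** For $\nu\ge0$ and $g\in C_c^\infty(\mathbb R)$, there is a smooth $G$, bounded with all its derivatives, such that
$$v_+^\nu g(v)=I_+^\nu(\mathbf 1_{v>0}G),\qquad G(0)=\Gamma(\nu+1)g(0).$$

*Proof.* For an integer $n>\nu$,
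$$I_+^{n-\nu}(v_+^\nu g)(v)=\frac{v_+^n}{\Gamma(n-\nu)}\int_0^1(1-r)^{n-\nu-1}r^\nu g(rv)\,dr .$$
Differentiating $n$ times gives $G$ and its value at $0$. To the right of the support of $g$, the formula $G=e_{-\nu}*(v_+^\nu g)$ gives the bounds. On the negative axis we may cut $G$ off. ∎

Take a smooth $\eta$ equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$. Apply the lemma to $\eta\rho$ at $0$, and its mirror image to $(1-\eta)\rho$ at $1$. After rescaling,
$$k(\cdot\,;P)=I_+^\beta\big[\mathbf 1_{y>l}H_1(y;P)\big]+I_-^\gamma\big[\mathbf 1_{y<u}H_2(y;P)\big]. \tag{S2}$$
The second term vanishes for $y<l+(u-l)/3$. The functions $H_i$ are smooth in $(y,P)$. For $P$ in a compact set, they are bounded with all their $y$-derivatives. At the two ends they are positive:
$$H_1(l;P)=\frac{\Gamma(\beta+1)h(0)}{(u-l)^{\beta+1}},\qquad H_2(u;P)=\frac{\Gamma(\gamma+1)h(1)}{(u-l)^{\gamma+1}}. \tag{S3}$$

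Let $\Pi$ be a finite measure with compact support in $\{P=(y_1,y_2):y_1<y_2\}$. Define its *edge transforms* $M_i$ and their smooth completions $U_i$ by
$$M_i(y)=\int\mathbf 1_{y_i<y}\,H_i(y;P)\,d\Pi,\qquad U_i(y)=\int H_i(y;P)\,d\Pi .$$
Integrating (S2) shows that its mixture density is, almost everywhere,
$$q=I_+^\beta M_1+I_-^\gamma(U_2-M_2). \tag{S4}$$
The second term vanishes up to a point strictly above $\inf\operatorname{supp}q$. By (F1), $q$ determines $M_1$ up to that point.

## S2 Proof of Proposition 4.1

Let $P,\tilde P$ be the chains and $y_0$ the separating point. Put
$$D(t)=\int_0^t\big(|l-\tilde l|+|u-\tilde u|\big).$$
Suppose $D(1)>0$. Delete the maximal initial interval on which $D$ vanishes, and shift the parameter. The remaining pieces still have equal mixtures, and now $D(t)>0$ for all $t>0$. Set
$$l_0=\min\{l(0+),\tilde l(0+)\},\qquad u_0=\min\{u(0+),\tilde u(0+)\}.$$
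Both chains lie in one compact rectangle inside $\{l<y_0<u\}$.

*Step 1: the lower ends.* By the observation after (S4), there is $\varepsilon>0$ such that
$$\int\mathbf 1_{l(t)<y}H_1(y;P(t))\,dt=\int\mathbf 1_{\tilde l(t)<y}H_1(y;\tilde P(t))\,dt\quad\text{for a.e. }y<l_0+\varepsilon. \tag{S5}$$

*Step 2: the upper ends.* Continue $\rho$ from $(0,1)$ into the upper half-plane as $\rho^\sharp(z)=z^\beta(1-z)^\gamma h(z)$. This function is continuous up to the real axis. For $v$ slightly above $1$, its boundary value is $e^{-i\pi\gamma}(v-1)^\gamma v^\beta h(v)$. Put
$$q^\sharp(z)=\int\frac1{u(t)-l(t)}\,\rho^\sharp\Big(\frac{z-l(t)}{u(t)-l(t)}\Big)\,dt .$$
For small $\varepsilon$, this function is continuous on $[y_0,u_0+\varepsilon]+i[0,\varepsilon]$ and holomorphic inside. By separation it equals $q$ on $(y_0,u_0)$.

The same holds for $\tilde q^\sharp$. The difference vanishes on a boundary segment, so $q^\sharp=\tilde q^\sharp$ by Schwarz reflection. Hence $q^\sharp-q=\tilde q^\sharp-\tilde q$ almost everywhere on $(y_0,u_0+\varepsilon)$.

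On that interval, $e^{i\pi\gamma}(q^\sharp-q)$ is the mixture formed with $(v-1)_+^\gamma v^\beta h(v)$ in place of $\rho$. It involves only the intervals with $u(t)<y$. Lemma S1.1 and (F1) now give a smooth $H_3$, with $H_3(u;P)>0$, such that
$$\int\mathbf 1_{u(t)<y}H_3(y;P(t))\,dt=\int\mathbf 1_{\tilde u(t)<y}H_3(y;\tilde P(t))\,dt\quad\text{for a.e. }y<u_0+\varepsilon. \tag{S6}$$
Both (S5) and (S6) thus involve only initial parts of the chains.

*Step 3: a contraction.* Shrink $\varepsilon$ so that, on the rectangle of intervals, $H_1$ is bounded below by a positive constant for $0\le y-l\le\varepsilon$, and likewise $H_3$ for $0\le y-u\le\varepsilon$. Each integral in (S5) and (S6) becomes positive exactly at the first relevant end. Therefore
$$l(0+)=\tilde l(0+)=l_0,\qquad u(0+)=\tilde u(0+)=u_0 .$$

Let $\mu(y)$ be the length of $\{t:l(t)<y\}$, and define $\tilde\mu$ similarly. By monotonicity, the integrals in (S5) run over $(0,\mu(y))$ and $(0,\tilde\mu(y))$. On the common part, use that $H_1$ is Lipschitz in $P$. On the excess part, use its lower bound. This gives
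$$|\mu(y)-\tilde\mu(y)|\le C\,D\big(\mu(y)\wedge\tilde\mu(y)\big)\quad\text{for a.e. }y<l_0+\varepsilon .$$

Computing the area between two monotone graphs in both orders gives
$$\int_0^t|l-\tilde l|=\int\big|\mu(y)\wedge t-\tilde\mu(y)\wedge t\big|\,dy .$$
The last integrand vanishes unless $y>l_0$ and $\mu(y)\wedge\tilde\mu(y)<t$. The latter condition forces $y\le l(t)\vee\tilde l(t)$. Hence, as $t\downarrow0$,
$$\int_0^t|l-\tilde l|\le C\,D(t)\,\big(l(t)\vee\tilde l(t)-l_0\big)=o(D(t)).$$
Equation (S6) gives the same estimate for the upper ends. Adding the two yields $D(t)=o(D(t))$, which contradicts $D(t)>0$. ∎

## S3 Recovery of the scale

Let $(F,\ell)\in\mathcal N_\alpha$ with $\alpha+\gamma\le\beta$, and let $\Pi$ be the law of $(\ell(S),u(S))$. The points $o_1=\inf\operatorname{supp}Q$ and $o_2=o_1+w(0)$ are determined by $Q$. By (E) and (T),
$$M_i(o_i+x)\sim\frac{H_i(o_i;(o_1,o_2))}{\alpha+1}\,\Lambda_i\,x^{\alpha+1}\qquad(x\downarrow0). \tag{S7}$$
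The factor $H_i$ is known from (S3). Since $Q$ determines $M_1$ near $o_1$, it determines $\Lambda_1$.

To find $\Lambda_2$, fix a nonzero $\psi$ with $0\le\hat\psi\in C_c^\infty(0,\infty)$. By (F3), $\psi_1=I_-^\beta\psi$ and $\psi_2=I_+^\gamma\psi$ are Schwartz functions whose moments all vanish. Fubini's theorem and (S4) give
$$\int q(o_2+\varepsilon x)\psi(x)\,dx=\varepsilon^\beta\!\int M_1(o_2+\varepsilon x)\psi_1(x)\,dx+\varepsilon^\gamma\!\int(U_2-M_2)(o_2+\varepsilon x)\psi_2(x)\,dx .$$

We treat the three functions in turn.

- The function $M_1$ is bounded. It is differentiable at $o_2$, because $f$ is continuous on $(0,\infty)$ and vanishes near $\bar s$. Subtract its tangent line and use dominated convergence. Its contribution is $o(\varepsilon^{\beta+1})$.
- The smooth function $U_2$ contributes $O(\varepsilon^n)$ for every $n$, by Taylor's theorem.
- The function $M_2$ satisfies (S7) and $|M_2(o_2+x)|\le Cx_+^{\alpha+1}$.

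Since $\alpha+\gamma\le\beta$, it follows that
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-\alpha-\gamma-1}\int q(o_2+\varepsilon x)\psi(x)\,dx=-\frac{H_2(o_2;(o_1,o_2))}{\alpha+1}\,\Lambda_2\int_0^\infty x^{\alpha+1}\psi_2(x)\,dx .$$
By (F3), the last integral is a nonzero multiple of $\int_0^\infty\xi^{-\alpha-\gamma-2}\hat\psi(\xi)\,d\xi>0$. Thus $Q$ determines $\Lambda_2$, and (1) proves the positive half of Theorem 4.3. ∎

## S4 Prescribing the edge transforms

Fix the member of Proposition 5.1. The map
$$t(s)=\big((\alpha+1)F^0(s)\big)^{1/(\alpha+1)}$$
is a $C^1$ diffeomorphism of $[0,s_1]$ onto an interval $[0,T']$, and it carries $F^0$ to $t^\alpha dt$ there. Define $P^0=(y_1^0,y_2^0)$ by $P^0(t(s))=(\ell^0(s),\ell^0(s)+w(s))$.

Choose $T<T'$ with $y_1^0(T)>y_2^0(0)$. With $o_i=y_i^0(0)$ and $z_i=y_i^0(T)$, we have
$$o_1<o_2<z_1<z_2. \tag{S8}$$
Put $J=[o_1-1,z_2+1]$.

An *arc* is a continuous map $P=(y_1,y_2)$ on $[0,T]$ with $y_1<y_2$, carrying the measure $t^\alpha dt$. Write $q[P]$, $M_i[P]$ and $U_i[P]$ for the functions in (S4). Set $\Delta_i[P]=U_i[P]-U_i[P^0]$, with $P^0$ restricted to $[0,T]$.

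Let $\mathcal D$ be the Banach space of pairs $m=(m_1,m_2)$, where $m_i$ vanishes outside $(o_i,z_i)$ and
$$m_i(y)=\int_{o_i}^y(x-o_i)^\alpha a_i(x)\,dx\qquad(y\ge o_i)$$
for a continuous $a_i$ on $[o_i,\infty)$. The norm is $\max_i\|a_i\|_\infty$.

The next lemma shows that the two edge transforms can be perturbed independently, up to a smooth error.

**Lemma S4.1.** For $m$ near $0$ in $\mathcal D$ there is a $C^1$ arc $P[m]=(y_1,y_2)$ with the following properties.

1. $P[m]\to P^0$ in $C^1$ as $m\to0$. The two arcs agree at $0$ and $T$, and their derivatives agree at $T$.
2. The slope $y_i'(0)$ is a strictly decreasing function of $a_i(o_i)$ alone.
3. With $\mathcal Lm=I_+^\beta m_1-I_-^\gamma m_2$,
$$q[P[m]]-q[P^0]=\mathcal Lm+\Sigma(m),$$
where $\Sigma$ is a $C^1$ map into $C^n(J)$ for every $n$.
4. If $\dot m^j$ is bounded in $\mathcal D$ and tends to $0$ pointwise, then $D\Sigma(m)\dot m^j\to0$ in every $C^n(J)$.

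*Proof.* *Step 1: the equation.* Let $M_i^0$ be the edge transform of $P^0$ on the longer interval $[0,T']$. It equals $M_i[P^0]$ for $y\le z_i$. At $y=y_i^0(t)$ with $0<t<T'$,
$$(M_i^0)'(y)=\frac{H_i(y;P^0(t))\,t^\alpha}{(y_i^0)'(t)}+\int_0^t\partial_yH_i(y;P^0(r))\,r^\alpha dr. \tag{S9}$$
Thus $(M_i^0)'(y)=(y-o_i)^\alpha a_i^0(y)$, with $a_i^0$ continuous on $[o_i,y_i^0(T'))$ and $a_i^0(o_i)>0$.

Take smooth $\zeta_i:\mathbb R\to[0,1]$, equal to $0$ below $z_i-2\delta$ and to $1$ above $z_i-\delta$. The small number $\delta$ is fixed in Step 2. Define
$$\Phi_i(t,y)=\int_0^tH_i(y;P(r))\,r^\alpha dr-\big(M_i^0+m_i+\zeta_i\Delta_i[P]\big)(y).$$
We solve $\Phi_i(t,y_i(t))=0$ for $i=1,2$ and $t\in[0,T]$.

Write $y_i(t)=o_i+t\lambda_i(t)$ with $\lambda\in C([0,T];\mathbb R^2)$, and divide by $t^{\alpha+1}$. The equation becomes $\mathcal E(\lambda,m)=0$, where
$$\mathcal E_i(t)=\int_0^1H_i(y_i(t);P(tr))\,r^\alpha dr-\int_0^{\lambda_i(t)}x^\alpha(a_i^0+a_i)(o_i+tx)\,dx-\frac{(\zeta_i\Delta_i[P])(y_i(t))}{t^{\alpha+1}} .$$
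Let $\lambda^0$ correspond to $P^0$, so that $\mathcal E(\lambda^0,0)=0$. For small $\delta$ and $\lambda$ near $\lambda^0$, the last term vanishes on $t\le T/2$. Smoothness of $H_i$ and uniform continuity of $a_i^0+a_i$ show that $\mathcal E$ is a $C^1$ map into $C([0,T];\mathbb R^2)$ near $(\lambda^0,0)$.

*Step 2: invertibility.* The derivative in $\lambda$ is
$$(\partial_\lambda\mathcal E\,\dot\lambda)_i(t)=-d_i(t)\dot\lambda_i(t)+\int_0^T\Big(\frac rt\Big)^{\alpha+1}\big[\mathbf 1_{r<t}-\zeta_i(y_i(t))\big]\,\nabla_PH_i(y_i(t);P(r))\cdot\dot\lambda(r)\,dr .$$
Here $d_i(t)=-t^{-\alpha}\partial_y\Phi_i(t,y_i(t))$ extends continuously to $t=0$. At $(\lambda^0,0)$, formula (S9) gives
$$d_i=H_i(y_i^0;P^0)/(y_i^0)'>0 .$$

Without the $\zeta_i$ term, the operator is an invertible multiplier plus a Volterra operator with bounded kernel. It is therefore invertible on $L^1$, with a bound independent of $\delta$. The $\zeta_i$ term has a bounded kernel and lives on a $t$-interval of length $O(\delta)$, so its norm on $L^1$ is $O(\delta)$. Fix $\delta$ so that the full operator is invertible on $L^1$.

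On continuous functions the integral part is compact, because its kernel is a continuous function of $t$ with values in $L^1(dr)$. The operator is injective there, so the Fredholm alternative makes it invertible. The implicit function theorem gives a $C^1$ solution $m\mapsto\lambda[m]$.

The multiplier and the kernel vary continuously with $(\lambda,m)$ in the supremum norm. Invertibility on $L^1$ therefore persists for small $m$, and
$$\|D\lambda[m]\dot m\|_{L^1}\le C\sum_i\int_0^Tt^{-\alpha-1}|\dot m_i(y_i(t))|\,dt. \tag{S10}$$

*Step 3: properties 1 and 2.* The scalar implicit function theorem, applied to $\Phi_i$, gives
$$y_i'(t)=H_i(y_i(t);P(t))/d_i(t)\qquad(t>0).$$
This extends continuously to $0$ and converges uniformly to $(y_i^0)'$ as $m\to0$. In particular, each $y_i$ is strictly increasing.

For $y\ge z_i-\delta$ we have $\Phi_i(T,y)=(U_i[P^0]-M_i^0-m_i)(y)$. This function vanishes at $z_i$. By (S9), for small $m$ it is strictly decreasing on a fixed neighbourhood of $z_i$. Hence $y_i(T)=z_i$. Since $m_i'(z_i)=0$, the number $d_i(T)$ does not depend on $m$, and neither does $y_i'(T)$.

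At $t=0$ the equation reads
$$y_i'(0)^{\alpha+1}\,(a_i^0+a_i)(o_i)=H_i(o_i;P^0(0)),$$
which proves property 2.

*Step 4: properties 3 and 4.* The equation says that $M_i[P]-M_i[P^0]=m_i+\zeta_i\Delta_i[P]$ on $[o_i,z_i]$. Both sides vanish below $o_i$, and both equal $\Delta_i[P]$ above $z_i$. Substituting into (S4) gives the identity in property 3, with
$$\Sigma(m)=I_+^\beta\big(\zeta_1\Delta_1[P]\big)+I_-^\gamma\big((1-\zeta_2)\Delta_2[P]\big).$$

The map $\lambda\mapsto\Delta_i[P]$ is $C^1$ into every $C^n(J)$. Its derivative in the direction $\dot\lambda$ has norm at most $C_n\|\dot\lambda\|_{L^1}$. This gives the regularity of $\Sigma$. The integrand in (S10) is at most $C\|\dot m\|_{\mathcal D}$, so dominated convergence gives property 4. ∎

## S5 Two families of perturbations

Fix an integer $N\ge\alpha+\beta+\gamma+4$. Let $Z$ be the Banach space of $C^N$ functions on $\mathbb R$ supported in $[o_1,z_2]$. The first family below corrects errors in $Z$. The second changes the slope of the first upper end while barely changing the mixture.

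**Lemma S5.1.**

1. There is a bounded linear map $\mathcal B:Z\to\mathcal D$ such that $g\mapsto\mathcal L\mathcal Bg-g$ is bounded from $Z$ to $C^{N+1}(J)$. Every element of its range has $a_1(o_1)=a_2(o_2)=0$.
2. There is a bounded sequence $m^j\in\mathcal D$, tending to $0$ pointwise, such that $\mathcal Lm^j\to0$ in $C^{N+1}(J)$. Every term has $a_1(o_1)=0$ and $a_2(o_2)=1$.

*Proof.* By (S8) we can choose $o_2<x_1<x_2<z_1$. Take a smooth $\theta$ equal to $1$ below $x_1$ and to $0$ above $x_2$. Take three functions in $C_c^\infty$:

- $\chi_0$, equal to $1$ near $[o_2,x_1]$ and supported in $(o_1,x_2)$;
- $\chi_1$, equal to $1$ near $[o_1,x_2]$ and supported below $z_1$;
- $\chi_2$, equal to $1$ near $[x_1,z_2]$ and supported above $o_2$.

For part 1, put
$$\mathcal Bg=\Big(\chi_1I_+^{-\beta}(\theta g),\ -\chi_2I_-^{-\gamma}((1-\theta)g)\Big).$$
The first component is $C^{N-\lceil\beta\rceil}$ and vanishes below $o_1$, so its derivative is $O(\|g\|_Z(y-o_1)^{\alpha+1})$. The second is $C^1$, and vanishes near $o_2$ and above $z_2$. Thus $\mathcal B$ is bounded into $\mathcal D$, with the stated initial values. By (F1),
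$$\mathcal L\mathcal Bg-g=-I_+^\beta\big[(1-\chi_1)I_+^{-\beta}(\theta g)\big]-I_-^\gamma\big[(1-\chi_2)I_-^{-\gamma}((1-\theta)g)\big],$$
and (F2) gives the required bound.

For part 2, let $b(x)=x_+^{\alpha+1}\chi(x)/(\alpha+1)$, where $\chi\in C_c^\infty$ equals $1$ near $0$ and is supported below $x_1-o_2$. Put
$$b_j(y)=j^{-\alpha-1}b\big(j(y-o_2)\big),\qquad g_j=\chi_0I_-^\gamma b_j,\qquad m^j=\big(\chi_1I_+^{-\beta}g_j,\ b_j\big).$$
The quotient $b_j'(y)/(y-o_2)^\alpha$ is bounded uniformly in $j$ and equals $1$ just above $o_2$. Also $b_j\to0$ and $g_j\to0$ uniformly.

Let $r=\max\{0,1+\beta-\gamma\}$. The hypothesis $\alpha>\beta-\gamma$ gives $r<\alpha+1$. By (F3), $\hat b(\xi)=O((1+|\xi|)^{-\alpha-2})$, and hence
$$\|b_j\|_{(r)}=O(j^{\,r-\alpha-1})\to0 .$$
Two applications of (S1) give $\|m_1^j\|_{(r+\gamma-\beta)}\to0$. As $r+\gamma-\beta\ge1$, it follows that $m_1^j\to0$ in $C^1$. These functions vanish on fixed neighbourhoods of $o_1$ and $z_1$, so $m^j$ is bounded in $\mathcal D$ and has $a_1(o_1)=0$. Finally,
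$$\mathcal Lm^j=-(1-\chi_0)I_-^\gamma b_j-I_+^\beta\big[(1-\chi_1)I_+^{-\beta}g_j\big],$$
which tends to $0$ in $C^{N+1}(J)$ by (F2). ∎

## S6 From small errors to exact equivalence

The first family corrects errors only up to a finite-dimensional obstruction. The next lemma overcomes that obstruction by allowing both members of the pair to move.

**Lemma S6.1.** Let $Z,E$ be Banach spaces. Let $\mathcal G(g,\xi)$ be a $C^1$ map from a neighbourhood of $0$ in $Z\times E$ to $Z$, with $\partial_g\mathcal G(0)$ Fredholm. Suppose $\sigma\in E^*$ and $\mathbf e_j\in E$ satisfy
$$\sigma(\mathbf e_j)=1,\qquad \partial_\xi\mathcal G(p)\,\mathbf e_j\to0\ \text{ at every point }p .$$
Then every neighbourhood of $0$ contains two points with the same image under $\mathcal G$ and different values of $\sigma(\xi)$.

*Proof.* Write $Z=Z_0\oplus Z_1$, with $Z_0=\ker\partial_g\mathcal G(0)$ and $Z_1$ closed. Let $\pi$ be a bounded projection onto the range of $\partial_g\mathcal G(0)$. The implicit function theorem solves $\pi\mathcal G(g_0+g_1,\xi)=\pi\mathcal G(0)$ for a $C^1$ function $g_1(g_0,\xi)\in Z_1$.

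It remains to match the values of
$$\mathcal O(g_0,\xi)=(1-\pi)\,\mathcal G\big(g_0+g_1(g_0,\xi),\xi\big),$$
a $C^1$ map into a finite-dimensional space. Since $\partial_\xi g_1=-(\pi\,\partial_{g_1}\mathcal G)^{-1}\pi\,\partial_\xi\mathcal G$, we have $\partial_\xi\mathcal O\,\mathbf e_j\to0$ at every point.

Within a given small open neighbourhood of $0$, choose a point $p$ where $D\mathcal O$ has its largest rank, say $r$. The affine hull of the vectors $\partial_\xi\mathcal O(p)\mathbf e_j$ is finite-dimensional, hence closed, so it contains their limit $0$. There is therefore a finite combination
$$v=\Big(0,\sum_j\kappa_j\mathbf e_j\Big)\in\ker D\mathcal O(p),\qquad\sum_j\kappa_j=1 .$$

Choose an $r$-dimensional subspace $X$ on which $D\mathcal O(p)$ is injective. The restriction of $\mathcal O$ to $p+X+\mathbb Rv$ has rank at least $r$ near $p$, by continuity, and at most $r$, by maximality. By the rank theorem, its level set through $p$ is locally a $C^1$ curve tangent to $v$. The derivative of $\sigma(\xi)$ along $v$ is $1$, so two points of this curve give the conclusion. ∎

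*Proof of Proposition 5.1.* Let $E$ be the space of absolutely summable real sequences, with unit vectors $\mathbf e_j$, and let $\sigma(\xi)=\sum_j\xi_j$. Put
$$m(g,\xi)=\mathcal Bg+\sum_j\xi_jm^j,\qquad \mathcal G(g,\xi)=q\big[P[m(g,\xi)]\big]-q[P^0].$$

By Lemmas S4.1 and S5.1, $\mathcal G(g,\xi)-g$ is a $C^1$ map into $C^{N+1}(J)$. Both mixtures are supported in $[o_1,z_2]$, so $\mathcal G$ takes values in $Z$. By the Arzelà–Ascoli theorem, $\partial_g\mathcal G(0)$ is the identity plus a compact operator. At every point,
$$\partial_\xi\mathcal G\,\mathbf e_j=\mathcal Lm^j+D\Sigma\,m^j\to0 .$$

Lemma S6.1 now gives two arcs, arbitrarily $C^1$-close to $P^0$, with the same mixture. Both have $a_1(o_1)=0$, and their values of $a_2(o_2)=\sigma(\xi)$ differ. By property 2 of Lemma S4.1, they share $y_1'(0)$ and differ in $y_2'(0)$.

We turn each arc into a member. For $s\le t^{-1}(T)$ define
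$$\phi(s)=w^{-1}\big((y_2-y_1)(t(s))\big),\qquad \ell(\phi(s))=y_1(t(s)).$$
For larger $s$, put $\phi(s)=s$ and $\ell=\ell^0$. By property 1 of Lemma S4.1, the pieces join in a $C^1$ manner. Thus $\phi$ is a diffeomorphism of $[0,\bar s]$ that is $C^1$-close to the identity. The edge $\ell$ is $C^1$-close to $\ell^0$, so it satisfies (E).

Let $F$ be the image of $F^0$ under $\phi$. Its density satisfies $f(\phi(s))\phi'(s)=f^0(s)$. It is therefore uniformly close to $f^0$, and it satisfies (T) with shape $\alpha$ and scale
$$L=L^0\phi'(0)^{-\alpha-1},\qquad \phi'(0)=\frac{(y_2'(0)-y_1'(0))\,t'(0)}{w'(0)} .$$

The observed density of $(F,\ell)$ is the mixture of its arc plus the unchanged contribution of $s>t^{-1}(T)$. The two members therefore have the same observed law and different scales. ∎

## S7 Hypothesis budget

Analyticity of $h$ is used only in Step 2 of Section S2. Theorems 4.3 and 4.4 hold for any positive $h\in C^\infty[0,1]$, and the commuting pair needs only a jitter with support $[0,1]$. Proposition 4.1 allows atoms and needs no regularity of the chains beyond monotonicity. In the proof of Proposition 5.1, the overlap (S8) and the inequality $\alpha>\beta-\gamma$ are used only in Lemma S5.1.
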